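# Limits of Cooperative Estimation from Relative Information on Lattices of Randomly Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with different dynamics can recover their absolute outputs from relative measurements. We determine how well this can be done by $N$ single-output agents on a bidirectional $D$-dimensional torus. The models are drawn independently from a compact family, and their critical eigenvalues are simple and satisfy a small-ball condition. We show that the optimal $\mathcal H_\infty$ level over all causal estimators is asymptotic, in probability, to an explicit constant times $(\log N/\log\log N)^{1/D}$. The cooperative estimators of Wu, Ugrinovskii and Allgöwer attain this limit, including the constant, when their coupling weights are chosen antisymmetric. In contrast, the best level that their LMI design can certify, over all tuning parameters, is of the order of the square of the optimum.

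## 1. INTRODUCTION

Estimation from relative measurements usually relies on reference nodes, and its accuracy deteriorates with the distance from them (Barooah and Hespanha, 2007). Related scaling laws are known for formations of identical agents (Bamieh et al., 2012) and for the $\mathcal H_\infty$ norm of leader-follower networks (Pirani et al., 2016).

Heterogeneous networks can do without a reference node, since a mode that one agent has and its neighbour lacks is visible in their relative output. Building on Ugrinovskii (2011), Wu et al. (2014) proposed *cooperative estimators* for this situation. Each agent estimates only itself and its neighbours, and coupled LMIs yield gains with a guaranteed $\mathcal H_\infty$ level. In their four-agent example this level is 5.61, against 5.19 for the centralized filter. Later work treats interconnected plants (Wu et al., 2015a), distributed computation of the gains (Wu et al., 2015b), and suboptimal distributed filters of full order (Jiao et al., 2020). These results are sufficient conditions. They do not say how the level depends on the network size, or how much of it is due to the measurements, the estimator structure, or the LMIs.

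In this paper, we separate these three effects for random agents on a bidirectional torus. Under Assumptions 1 and 2 below, there is a scale $\ell$ of order $(\log N/\log\log N)^{1/D}$ and an explicit multiple $\gamma_*$ of $\ell$ such that, with probability tending to one:

1. Every causal estimator, even a centralized and nonlinear one, has level at least $(1-o(1))\gamma_*$.
2. Cooperative estimators attain $(1+o(1))\gamma_*$, with no additional states or messages.
3. The least level for which the LMIs are feasible is of order $\ell^2$.

Hence the guarantee of Wu et al. can be improved to its square root and no further, while their estimator structure is asymptotically lossless. We are not aware of an earlier growth law for this problem.

The scale $\ell$ is the radius of the largest region whose agents nearly share a mode. This is the Lifshitz-tail mechanism for random Schrödinger operators (Antal, 1995; Sznitman, 1998), and the same scale occurs for potentials with polynomial tails (Biskup and König, 2001). We take the rare-region argument and the use of the Faber–Krahn inequality from that theory. The new steps are the filter construction and the analysis of the LMIs. Our weights are related in spirit to mistuning (Hao et al., 2011), where a small asymmetry improves the stability margin of a formation, but they have no symmetric part at all. Other effects of disorder in networks are studied by Zhang et al. (2021) and Shukla and Bamieh (2024).

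Section 2 introduces the model and three auxiliary results. Section 3 determines the optimal level, and Section 4 the level of the LMIs. Section 5 treats synchronization, and Section 6 gives examples.

## 2. PRELIMINARIES

We write $\|x\|_P^2=x^\top Px$ and identify a quadratic form with its matrix. The relation $a\lesssim b$ means $a\le cb$ with $c$ independent of $N$ and of the realization of the agents, and $a\asymp b$ means $a\lesssim b\lesssim a$. A statement holds *with high probability* (w.h.p.) if it holds on an event whose probability tends to one as $N\to\infty$.

Let $\lambda_D$ be the first Dirichlet eigenvalue of the ball of unit volume in $\mathbb R^D$. The Faber–Krahn inequality states that if $f\in H^1(\mathbb R^D)$ vanishes outside a set of volume $V$, then $\|\nabla f\|_2^2\ge\lambda_DV^{-2/D}\|f\|_2^2$.

### 2.1 System model

The vertex set is $(\mathbb Z/M\mathbb Z)^D$, where $D\ge1$ is fixed and $N=M^D$ is large. Each vertex $k$ has $q=2D$ neighbours $j\sim k$. The two along the first axis are denoted by $k^+$ and $k^-$. The agents and measurements are

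$$\dot x_k=A_kx_k+\widetilde B_k\xi_k,\qquad y_k=C_kx_k\in\mathbb R,\qquad z_{kj}=y_j-y_k+\omega\eta_{kj}\quad(j\sim k),\tag{1}$$

with $\omega>0$ and disturbances in $\mathcal L_2[0,\infty)$. Agent $k$ measures $z_{kj}$ but not $z_{jk}$, and these two measurements have separate disturbances. Control inputs are added in Section 5.

**Assumption 1.** The models $(A_k,\widetilde B_k,C_k)$ lie in a fixed compact set, on which $(A,\widetilde B)$ is stabilizable. For some $\beta>0$, no model in this set has an eigenvalue with real part $-\beta$. The eigenvalues with larger real part, called *critical*, are simple and observable.

**Assumption 2.** The models are independent, with a common law that does not depend on $N$. Let $\mathsf p(s,\varepsilon)$ be the probability that $A_k$ has a critical eigenvalue within distance $\varepsilon$ of $s$. There are $h>0$ and $s_0$ with $\operatorname{Re}s_0\ge0$ such that

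$$\sup_{s\in\mathbb C}\mathsf p(s,\varepsilon)\lesssim\varepsilon^h\lesssim\mathsf p(s_0,\varepsilon)\qquad(0<\varepsilon\le1).$$

For instance, $h=1$ for a uniformly distributed real unstable pole or oscillation frequency. Non-critical poles may be common to all agents. We set

$$\ell=\Big(\frac{D\log N}{h\log\log N}\Big)^{1/D},\qquad\gamma_*=\frac{\omega\,\ell}{\sqrt{2\lambda_D}}.$$

### 2.2 Estimators and performance levels

The vectors $x^{(k)}$ and $\xi^{(k)}$ stack the states and disturbances of $k$ and its neighbours. The matrices $A^{(k)}$ and $\widetilde B^{(k)}$ are the corresponding block-diagonal matrices, and $\eta^{(k)}=(\eta_{kj})_{j\sim k}$. The cooperative estimator of Wu et al. (2014) is

$$\dot{\hat x}^{(k)}=A^{(k)}\hat x^{(k)}+L^{(k)}(r_{kj})_{j\sim k}+K^{(k)}(\delta_{kj})_{j\sim k},\qquad\hat x^{(k)}(0)=0,\tag{2}$$

with constant gain matrices and the innovations

$$r_{kj}=z_{kj}-C_j\hat x^{(k)}_j+C_k\hat x^{(k)}_k,\qquad\delta_{kj}=\hat x_j^{(j)}-\hat x_j^{(k)}.$$

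Its output estimate is $\hat y_k=C_k\hat x_k^{(k)}$. An estimator *attains the level* $\gamma$ if there is $c_0$ such that, for all initial states and disturbances,

$$\sum_k\int_0^\infty(y_k-\hat y_k)^2dt\le\gamma^2\mathcal E+c_0\|x(0)\|^2,\qquad\mathcal E=\sum_k\int_0^\infty\big(\|\xi^{(k)}\|^2+\|\eta^{(k)}\|^2\big)dt.\tag{3}$$

This is the criterion of Wu et al. with the weight $W^{(k)}=\operatorname{diag}(C_k^\top C_k,0)$.

**Problem.** Determine the growth of the following three quantities.

- $\gamma_{\rm cen}$ is the infimal level over all causal maps $z\mapsto\hat y$.
- $\gamma_{\rm coop}$ is the infimal level over estimators (2) with exponentially stable error dynamics.
- $\gamma_{\rm LMI}$ is the infimal $\gamma$ for which the LMIs of Wu et al., recalled in Section 4, are feasible for some choice of their tuning parameters.

By Theorem 1 of Wu et al. (2014), $\gamma_{\rm cen}\le\gamma_{\rm coop}\le\gamma_{\rm LMI}$.

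### 2.3 Auxiliary results

Assumptions 1 and 2 are in force through Section 5. Let $d_{kj}$ be the minimum of 1 and the distance between the critical spectra of $A_k$ and $A_j$. Our storage functions are exponentially weighted Gramians, placed in a common space.

**Lemma 1.** There are linear maps $J_k$ into one Hilbert space such that the forms $P_k(x_k)=\|J_kx_k\|^2$ and $U_{kj}(x_k,x_j)=\|J_kx_k-J_jx_j\|^2$, $j\ne k$, satisfy

$$P_k\asymp\|x_k\|^2,\qquad U_{kj}\gtrsim d_{kj}^2\big(\|x_k\|^2+\|x_j\|^2\big).\tag{4}$$

Moreover, with a uniform constant $c$, their derivatives along (1) satisfy

$$\begin{aligned}\dot U_{kj}&\le-\beta U_{kj}+3(y_k-y_j)^2+c\big(\|\xi_k\|^2+\|\xi_j\|^2\big),\\ \dot P_k&\le-\beta P_k+3y_k^2+c\|\xi_k\|^2.\end{aligned}\tag{5}$$

*Proof.* Split $x=x^c+x^s$ into its critical and non-critical spectral parts, and let $c_s=1+3\max\|C\|^2$. Define $J_kx$ as the pair of functions

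$$\big(e^{\beta t}C_ke^{A_kt}x^c\big)_{t\le0},\qquad\big(\sqrt{c_s}\,e^{\beta t}e^{A_kt}x^s\big)_{t\ge0}.$$

The first lies in a copy of $\mathcal L_2(-\infty,0]$ shared by all agents. The second lies in an orthogonal summand reserved for agent $k$.

By compactness, the spectra stay uniformly away from the line $\operatorname{Re}s=-\beta$, and the $J_k$ are uniformly bounded. Likewise, the critical eigenvalues of one agent are uniformly separated, and their eigenvectors, normalized to have output 1, are uniformly bounded.

For distinct $\sigma_i$ with positive real parts, Cauchy's determinant shows that the distance in $\mathcal L_2(-\infty,0]$ from $e^{\sigma_it}$ to the span of the other exponentials is

$$(2\operatorname{Re}\sigma_i)^{-1/2}\prod_{l\ne i}\frac{|\sigma_i-\sigma_l|}{|\sigma_i+\bar\sigma_l|}.$$

Apply this to the critical eigenvalues shifted by $\beta$. For one agent all factors are $\gtrsim1$. For two agents with $d_{kj}>0$, at most one factor is small, and it is $\gtrsim d_{kj}$. This bounds the modal coefficients of $x_k^c$ and $x_j^c$. The second components bound $x_k^s$ and $x_j^s$, and (4) follows.

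Free motion shifts both functions in time. Hence

$$\begin{aligned}\dot U_{kj}={}&-2\beta U_{kj}+(C_kx_k^c-C_jx_j^c)^2-c_s\big(\|x_k^s\|^2+\|x_j^s\|^2\big)\\&+2\langle J_kx_k-J_jx_j,\;J_k\widetilde B_k\xi_k-J_j\widetilde B_j\xi_j\rangle .\end{aligned}$$

The second and third terms sum to at most $3(y_k-y_j)^2$. Young's inequality for the last term gives the first line of (5). The second line is the case $x_j=0$, $\xi_j=0$. ∎

We call an agent *$\varepsilon$-resonant* if it has a critical eigenvalue within $\varepsilon$ of $s_0$.

**Lemma 2.** For small $\varepsilon$, every $\varepsilon$-resonant agent admits complex vectors $w_k,\bar\xi_k$ with

$$A_kw_k+\widetilde B_k\bar\xi_k=s_0w_k,\qquad C_kw_k=1,\qquad\|\bar\xi_k\|\lesssim\varepsilon.$$

*Proof.* Let $A_kv=sv$, $C_kv=1$ and $|s-s_0|\le\varepsilon$. By stabilizability and compactness, $[A_k-s_0I,\ \widetilde B_k]$ has a uniformly bounded right inverse. Thus $(A_k-s_0I)u+\widetilde B_k\xi=(s_0-s)v$ has a solution of norm $O(\varepsilon)$. Divide $(v+u,\xi)$ by $C_k(v+u)=1+O(\varepsilon)$. ∎

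Fix $\tau\in(0,1/2)$ and let $R=\ell\log\ell$. We call $k$ an *anchor* if $d_{k^+k^-}\ge\ell^{\tau-1}$.

**Lemma 3.**

(a) Let $a,b>0$ with $ab<1$. W.h.p. some Euclidean ball of volume $a\ell^D$, centred at a vertex, contains only $\ell^{-b}$-resonant agents.

(b) W.h.p. every cube of side $2R$, centred at a vertex, contains at most $(1+2\tau)\ell^D$ non-anchors.

*Proof.* Note that $h\ell^D\log\ell=(1+o(1))\log N$.

(a) A ball contains $(a+o(1))\ell^D$ vertices, so it has the property with probability at least $N^{-ab-o(1)}$. There are $N^{1-o(1)}$ disjoint balls, and they are independent.

(b) Fix $n=\lceil(1+2\tau)\ell^D\rceil$ vertices in a cube and order them by increasing first coordinate. For each of them, agent $k^+$ occurs in none of the earlier pairs $\{i^+,i^-\}$. Given all the other models, $k$ is a non-anchor with probability $\lesssim\ell^{-h(1-\tau)}$. Successive conditioning shows that all $n$ vertices are non-anchors with probability at most $N^{-(1+2\tau)(1-\tau)+o(1)}$.

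There are $N$ cubes, each with at most $(e(2R+1)^D/n)^n=N^{o(1)}$ such sets. Since $(1+2\tau)(1-\tau)>1$, a union bound completes the proof. ∎

## 3. OPTIMAL COOPERATIVE ESTIMATION

### 3.1 A lower bound for all estimators

**Theorem 1.** Under Assumptions 1 and 2, for every $\epsilon>0$, w.h.p. $\gamma_{\rm cen}\ge(1-\epsilon)\gamma_*$.

*Proof.* Take $b>1$ and $a<1/b$, and place the origin at the centre of the ball in Lemma 3(a). Let $f\neq0$ be smooth and compactly supported in the ball of volume $a$, and put $f_k=f(k/\ell)$. On $[0,T]$ consider

$$x_k=f_kw_ke^{s_0t},\qquad\xi_k=f_k\bar\xi_ke^{s_0t},\qquad\eta_{kj}=\omega^{-1}(f_k-f_j)e^{s_0t},$$

with $x_k=0$ and $\xi_k=0$ outside the ball. After time $T$ the disturbances are zero. The real and imaginary parts solve (1) and give $z=0$ on $[0,T]$.

An estimator satisfying (3) responds to $z\equiv0$ with $\hat y=0$. By causality, $\hat y=0$ on $[0,T]$ for both solutions. Add the two inequalities (3), divide by $\int_0^Te^{2t\operatorname{Re}s_0}dt$, and let $T\to\infty$. The initial cost disappears, and

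$$\sum_kf_k^2\le\gamma^2\Big(O(\ell^{-2b})\sum_kf_k^2+\omega^{-2}\sum_k\sum_{j\sim k}(f_k-f_j)^2\Big).$$

Each link is counted twice, so convergence of Riemann sums gives

$$\gamma^{-2}\le\frac{2+o(1)}{\omega^2\ell^2}\,\frac{\|\nabla f\|_2^2}{\|f\|_2^2}.$$

The last quotient can be chosen arbitrarily close to $\lambda_Da^{-2/D}$, and $a$ arbitrarily close to 1. ∎

### 3.2 Coupling weights

The lower bound allows the use of both measurements on each link, although a local estimator sees only one of them. Antisymmetric weights make up for this. For a probability vector $\mu$ on the vertices and numbers $v_k\ge0$, define

$$I(\mu)=\sum_{\text{links }\{k,j\}}\frac{(\mu_k-\mu_j)^2}{\mu_k+\mu_j},\qquad m(v)=\min_\mu\Big(I(\mu)+\sum_k\mu_kv_k\Big),$$

with $0/0=0$. The following duality is an analogue of the eigenvalue formula of Donsker and Varadhan (1975).

**Lemma 4.** There are weights $T_{kj}=-T_{jk}\in[-1,1]$ such that

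$$v_k+\sum_{j\sim k}\big(2T_{kj}-T_{kj}^2\big)\ge m(v)\qquad\text{for all }k.\tag{6}$$

*Proof.* The $\mu$-average of the left side is

$$\sum_k\mu_kv_k+\sum_{\{k,j\}}\big(2T_{kj}(\mu_k-\mu_j)-T_{kj}^2(\mu_k+\mu_j)\big).$$

It is linear in $\mu$ and concave in $T$. Its maximum over $T$ is $I(\mu)+\sum_k\mu_kv_k$, attained at $T_{kj}=(\mu_k-\mu_j)/(\mu_k+\mu_j)\in[-1,1]$. The minimax theorem gives the claim. ∎

**Lemma 5.** Let $v_k=\ell^{\tau-2}$ at anchors and $v_k=0$ elsewhere. On the event of Lemma 3(b),

$$m(v)\ge m_0:=(1-o(1))\,2\lambda_D(1+3\tau)^{-2/D}\ell^{-2},$$

where the $o(1)$ term is deterministic.

*Proof.* It suffices to consider $\mu$ with $I(\mu)+\sum_k\mu_kv_k\le2\lambda_D\ell^{-2}$. Such a $\mu$ gives mass $O(\ell^{-\tau})$ to the anchors.

*Smoothing.* Let $\bar\mu$ be the periodic function equal to $\mu_k$ on the unit cell around $k$. Put

$$\sigma=\ell^{-1/2},\qquad\psi(x)=(\sigma/2)^De^{-\sigma\|x\|_1},\qquad\varrho=\psi*\bar\mu.$$

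Then $\varrho$ is a positive Lipschitz probability density on the continuous torus. Let $\psi_{ki}(x)$ be the integral of $\psi(x-\cdot)$ over the face between the cells $k$ and $k+\mathbf e_i$. Summing over $k\in\mathbb Z^D$, we have

$$\partial_i\varrho=\sum_k(\mu_{k+\mathbf e_i}-\mu_k)\psi_{ki},\qquad\sum_k(\mu_{k+\mathbf e_i}+\mu_k)\psi_{ki}\le2e^\sigma\varrho .$$

The inequality holds because a shift of length at most 1 along an axis changes $\psi$ by a factor of at most $e^\sigma$. By Cauchy–Schwarz,

$$\frac{(\partial_i\varrho)^2}{\varrho}\le2e^\sigma\sum_k\frac{(\mu_{k+\mathbf e_i}-\mu_k)^2}{\mu_{k+\mathbf e_i}+\mu_k}\,\psi_{ki}.$$

Integrating over the torus and summing over $i$, we find that $u=\sqrt\varrho$ satisfies

$$\|u\|_2=1,\qquad\|\nabla u\|_2^2\le\tfrac12e^\sigma I(\mu).\tag{7}$$

Since $\int|x_i|\psi=\sigma^{-1}$, we also have

$$\|\varrho-\bar\mu\|_1\le\sigma^{-1}\sum_{\{k,j\}}|\mu_k-\mu_j|\le\sigma^{-1}\sqrt{qI(\mu)}=o(1).$$

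Hence $\|u1_\Omega\|_2=o(1)$, where $\Omega$ is the union of the anchor cells.

*One cube.* Let $f\ge0$ be an $H^1$ function supported in a cube of side $R$, and put $t=\|f1_\Omega\|_2/\sqrt{\tau\ell^D}$. The part of the cube outside $\Omega$ has volume at most $(1+2\tau)\ell^D$. By Chebyshev's inequality, $\{f>t\}$ has volume at most $(1+3\tau)\ell^D$. Moreover,

$$\|\min(f,t)\|_2^2\le t^2(1+2\tau)\ell^D+\|f1_\Omega\|_2^2=(3+\tau^{-1})\|f1_\Omega\|_2^2.$$

Applying Faber–Krahn to $(f-t)_+$ gives

$$\|f\|_2\le\lambda_D^{-1/2}(1+3\tau)^{1/D}\ell\,\|\nabla f\|_2+(3+\tau^{-1})^{1/2}\|f1_\Omega\|_2.\tag{8}$$

*Localization.* Let $\chi(x)=\prod_i\sqrt{2/R}\cos(\pi x_i/R)$ on $[-R/2,R/2]^D$, extended by zero, and let $f_y=\chi(\cdot-y)u$. Since $\int\chi^2=1$ and $\int\chi\nabla\chi=0$,

$$\int\|\nabla f_y\|_2^2\,dy=\|\nabla u\|_2^2+D\pi^2R^{-2}.$$

Apply (8) to $f_y$ and take the $\mathcal L_2$ norm in $y$. With (7), this yields

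$$1\le\lambda_D^{-1/2}(1+3\tau)^{1/D}\ell\,\big(\tfrac12e^\sigma I(\mu)+D\pi^2R^{-2}\big)^{1/2}+o(1).$$

As $\sigma\to0$ and $\ell/R\to0$, the claim follows. ∎

### 3.3 Filter gains design

Take $v$ and $m_0$ from Lemma 5 and $T$ from Lemma 4, and set $g=3/(\tau m_0)$. Each agent estimates its own state by

$$\dot{\hat x}_k^{(k)}=A_k\hat x_k^{(k)}-gP_k^{-1}C_k^\top\Big(\sum_{j\sim k}T_{kj}(r_{kj}-C_j\delta_{kj})+v_kr_{kk^+}\Big).\tag{9}$$

An anchor uses its copies of $k^+$ and $k^-$ as an observer for this pair:

$$\frac d{dt}\begin{bmatrix}\hat x^{(k)}_{k^+}\\ \hat x^{(k)}_{k^-}\end{bmatrix}=\begin{bmatrix}A_{k^+}\hat x^{(k)}_{k^+}\\ A_{k^-}\hat x^{(k)}_{k^-}\end{bmatrix}+3U_{k^+k^-}^{-1}\begin{bmatrix}C_{k^+}^\top\\-C_{k^-}^\top\end{bmatrix}(r_{kk^+}-r_{kk^-}).\tag{10}$$

All remaining copies follow the received estimates:

$$\dot{\hat x}_j^{(k)}=A_j\hat x_j^{(k)}+(A_j+I)\delta_{kj}.\tag{11}$$

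Equations (9)–(11) are of the form (2).

**Theorem 2.** Under Assumptions 1 and 2, for every $\epsilon>0$ there is $\tau$ such that w.h.p. the estimator (9)–(11) has exponentially stable error dynamics and attains the level $(1+\epsilon)\gamma_*$. Consequently,

$$\gamma_{\rm cen}/\gamma_*\to1\quad\text{and}\quad\gamma_{\rm coop}/\gamma_*\to1\qquad\text{in probability}.$$

*Proof.* We work on the event of Lemma 3(b). Write $e_j^{(k)}=x_j-\hat x_j^{(k)}$, $e_k=e_k^{(k)}$ and $\tilde y_k=C_ke_k$.

At an anchor, the innovation in (10) is $\theta+\nu$, where

$$\theta=C_{k^+}e^{(k)}_{k^+}-C_{k^-}e^{(k)}_{k^-},\qquad\nu=\omega(\eta_{kk^+}-\eta_{kk^-}).$$

By (5), the function $U=U_{k^+k^-}(e^{(k)}_{k^+},e^{(k)}_{k^-})$ satisfies

$$\dot U\le-\beta U+3\theta^2-6\theta(\theta+\nu)+c\|\xi^{(k)}\|^2\le-\beta U+3\nu^2+c\|\xi^{(k)}\|^2.\tag{12}$$

Put $a_k=C_{k^+}e^{(k)}_{k^+}+\omega\eta_{kk^+}$. For $x(0)=0$, inequalities (4) and (12) imply

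$$\sum_k\int_0^\infty v_ka_k^2\,dt\lesssim\ell^{\tau-2}\ell^{2-2\tau}\mathcal E=\ell^{-\tau}\mathcal E.\tag{13}$$

The error of (9) obeys

$$\dot e_k=A_ke_k+\widetilde B_k\xi_k+gP_k^{-1}C_k^\top\Big(\sum_{j\sim k}T_{kj}(\tilde y_j-\tilde y_k+\omega\eta_{kj})+v_k(a_k-\tilde y_k)\Big).$$

Consider $V=g^{-1}\sum_kP_k(e_k)$. By antisymmetry, $\sum_k\sum_{j\sim k}T_{kj}\tilde y_k\tilde y_j=0$. Furthermore,

$$2T_{kj}\tilde y_k\omega\eta_{kj}\le T_{kj}^2\tilde y_k^2+\omega^2\eta_{kj}^2,\qquad2\tilde y_k(a_k-\tilde y_k)\le a_k^2-\tilde y_k^2.$$

Together with (5), (6) and $3/g=\tau m_0$, this gives

$$\dot V+\beta V+(1-\tau)m_0\sum_k\tilde y_k^2\le\sum_k\Big(\omega^2\|\eta^{(k)}\|^2+\frac cg\|\xi_k\|^2+v_ka_k^2\Big).\tag{14}$$

Without disturbances, the errors of (10) decay exponentially by (12), and then so do the $e_k$ by (14). The errors of (11) satisfy $\dot e_j^{(k)}=-e_j^{(k)}+(A_j+I)e_j$ and decay as well.

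For $x(0)=0$, integrating (14) and using (13) gives

$$\beta\int_0^\infty V\,dt+(1-\tau)m_0\sum_k\int_0^\infty\tilde y_k^2\,dt\le(\omega^2+o(1))\,\mathcal E.\tag{15}$$

The gain from zero initial state is thus at most $(1+o(1))(1+3\tau)^{1/D}(1-\tau)^{-1/2}\gamma_*$. By linearity and stability, (3) holds for every larger level with a suitable $c_0$. Choosing $\tau$ small proves the first claim, and Theorem 1 gives the second. ∎

**Remark 1.** As in Wu et al. (2014), the gains are computed offline from all the models. The only coupled step is the convex feasibility problem (6), with one scalar unknown per link. For fixed $\tau$, the gains have size $O(\ell^2)$. By (4) and (15), the gain to the full state errors $e_k$ is $O(\sqrt g)=O(\ell)$.

## 4. CONSERVATISM OF THE LMI DESIGN

The LMIs of Wu et al. (2014, Theorem 1) have the unknowns $P^{(k)}>0$, $G^{(k)}$, $F^{(k)}$ and the tuning parameters $\alpha,\pi_k>0$. Let $P_{11}^{(k)}$ be the block of $P^{(k)}$ belonging to $x_k$, and put $S_k=\pi_kP_{11}^{(k)}$. Written as a quadratic form, the $k$-th LMI requires

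$$\begin{aligned}&2e^\top\big(P^{(k)}(A^{(k)}e+\widetilde B^{(k)}\xi^{(k)})-G^{(k)}r-F^{(k)}\delta\big)+\alpha\|e\|^2_{P^{(k)}}+(C_ke_k)^2+q\|e_k\|_{S_k}^2\\&\qquad<\sum_{j\sim k}\|\bar e_j\|^2_{S_j}+\gamma^2\big(\|\xi^{(k)}\|^2+\|\eta^{(k)}\|^2\big)\end{aligned}$$

for all nonzero $(e,\bar e,\xi^{(k)},\eta^{(k)})$. Here $e=(e_k,(e_j)_{j\sim k})$, $r_j=C_je_j-C_ke_k+\omega\eta_{kj}$ and $\delta_j=e_j-\bar e_j$.

By the elimination lemma (Gahinet and Apkarian, 1994), an inequality $Q+Y_1^\top XY_2+Y_2^\top X^\top Y_1<0$ has a solution $X$ if and only if $Q$ is negative definite on $\ker Y_1$ and on $\ker Y_2$. We apply it to $X=[G^{(k)},F^{(k)}]$. The condition on $\{e=0\}$ always holds. The condition on $\{r=0,\ \delta=0\}$ reads, after renaming $e$ as $x^{(k)}$,

$$\dot V_k+\alpha V_k+y_k^2+q\|x_k\|_{S_k}^2<\sum_{j\sim k}\|x_j\|_{S_j}^2+\gamma^2\Big(\|\xi^{(k)}\|^2+\omega^{-2}\sum_{j\sim k}(y_j-y_k)^2\Big)\tag{16}$$

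for all nonzero $(x^{(k)},\xi^{(k)})$, where $V_k=\|x^{(k)}\|_{P^{(k)}}^2$ is differentiated along (1). Feasibility of the LMIs is therefore equivalent to feasibility of (16) for all $k$.

**Theorem 3.** Under Assumptions 1 and 2, w.h.p. $\gamma_{\rm LMI}\asymp\ell^2$.

*Proof of the lower bound.* Take the ball of Lemma 3(a) with $a=1/3$ and $b=2$. Let $\zeta\ne0$ be smooth and compactly supported in the ball of volume $1/3$, and put

$$f_k=\zeta(k/\ell)^2,\qquad\bar f_j=\Big(\frac1q\sum_{k\sim j}f_k^2\Big)^{1/2},\qquad t_j=\min(1,f_j/\bar f_j),$$

with $t_j=0$ if $\bar f_j=0$. Suppose that (16) holds. Let $p_j=w_j^*S_jw_j\ge0$ inside the ball and $p_j=0$ outside.

For each $k$ with $f_k>0$, insert

$$(x_k,\xi_k)=(w_k,\bar\xi_k),\qquad(x_j,\xi_j)=t_j(w_j,\bar\xi_j)\quad(j\sim k)$$

into the Hermitian extension of (16). This is well defined because $t_j=0$ outside the ball. By Lemma 2, $\dot V_k=2\operatorname{Re}(s_0)V_k\ge0$. Therefore

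$$1+qp_k\le\sum_{j\sim k}t_j^2p_j+\gamma^2\Big(O(\ell^{-4})+\omega^{-2}\sum_{j\sim k}(1-t_j)^2\Big).$$

Multiply by $f_k^2$ and sum over $k$. The first sum on the right becomes $q\sum_j\bar f_j^2t_j^2p_j\le q\sum_jf_j^2p_j$, so all unknowns and tuning parameters drop out:

$$\sum_kf_k^2\le\gamma^2\Big(O(\ell^{-4})\sum_kf_k^2+q\omega^{-2}\sum_j(\bar f_j-f_j)^2\Big).\tag{17}$$

To estimate the last sum, write

$$q(\bar f_j^2-f_j^2)=2f_j\sum_{k\sim j}(f_k-f_j)+\sum_{k\sim j}(f_k-f_j)^2.$$

The first sum is a discrete Laplacian and is $O(\ell^{-2})$. Since $\zeta$ is Lipschitz, $(f_k-f_j)^2\lesssim\ell^{-2}(f_k+f_j)$, and $f_k\le\sqrt q\,\bar f_j$. Hence $|\bar f_j^2-f_j^2|\lesssim\ell^{-2}(\bar f_j+f_j)$, that is, $|\bar f_j-f_j|\lesssim\ell^{-2}$.

Only $O(\ell^D)$ of these terms are nonzero, while $\sum_kf_k^2\asymp\ell^D$. Thus (17) gives $\gamma\gtrsim\ell^2$.

*Proof of the upper bound.* We use the event of Lemma 3(b) with $\tau=1/4$. Let $\vartheta_k$ be the expected time for simple random walk from $k$ to hit an anchor.

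On $\mathbb Z^D$, the walk is at any given site after $n$ steps with probability $O(n^{-D/2})$ (Lawler and Limic, 2010). Let $n$ be a sufficiently large constant multiple of $\ell^2$, rounded up. At time $n$, the walk is at a non-anchor in the cube of side $2R$ around its start with probability at most $1/4$. It is outside this cube with probability at most $n/R^2=o(1)$. So from every start it hits an anchor within $n$ steps with probability at least $1/2$, and $\vartheta_k\le2n\lesssim\ell^2$.

Choose a constant $c_y$ with $y_k^2\le c_yP_k(x_k)$, and put

$$p_k=1+(c_y+3)\big(\max_i\vartheta_i-\vartheta_k\big).$$

Then $1\le p_k\lesssim\ell^2$. At non-anchors, conditioning on the first step of the walk gives $\sum_{j\sim k}p_j=qp_k+q(c_y+3)$. Take $Z\asymp\ell^4$ with $Z\ge q\max_kp_k^2$, and define

$$V_k=\frac{2Z}\beta\sum_{j\sim k}U_{kj}+\frac1{6c_y}\sum_{j\sim k}P_j,\qquad\alpha=\frac\beta2,\qquad\pi_k=\frac{\beta p_k}{2qZ}.$$

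This form is positive definite. Since $U_{kj}(x_k,0)=P_k(x_k)$, we have $S_k=p_kP_k$. By (5),

$$\dot V_k+\alpha V_k\le-Z\sum_{j\sim k}U_{kj}+\frac12\sum_{j\sim k}P_j+O(Z)\Big(\|\xi^{(k)}\|^2+\sum_{j\sim k}(y_j-y_k)^2\Big).$$

Hence (16) holds strictly for some $\gamma\lesssim\sqrt Z$, provided that

$$(qp_k+c_y+1)P_k\le\sum_{j\sim k}\big((p_j-1)P_j+ZU_{kj}\big).\tag{18}$$

For $p\ge0$, minimizing over the vector $J_jx_j$ gives

$$pP_j+ZU_{kj}\ge\frac{pZ}{p+Z}P_k\ge\Big(p-\frac{p^2}Z\Big)P_k.$$

The right side of (18) is therefore at least $(\sum_{j\sim k}p_j-q-1)P_k$, which proves (18) at non-anchors.

At an anchor, the triangle inequality gives $U_{k^+k^-}\le2U_{kk^+}+2U_{kk^-}$ and $P_k\le2P_{k^+}+2U_{kk^+}$. With (4), we obtain $P_k\lesssim\ell^{3/2}\sum_{j\sim k}U_{kj}$. The left side of (18) is then $O(\ell^{7/2})\sum_{j\sim k}U_{kj}$, so (18) holds for large $N$. ∎

**Remark 2.** Theorem 3 concerns the level that the LMIs certify. A filter obtained from them may perform better than its certificate.

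**Remark 3.** The orders $\ell$ and $\ell^2$ are unchanged for the state weight $W^{(k)}=\operatorname{diag}(I,0)$ used in the example of Wu et al. The lower bounds follow from $y_k^2\lesssim\|x_k\|^2$. The upper bounds follow from Remark 1 and from enlarging $c_y$ so that $\|x_k\|^2\le c_yP_k$.

## 5. SYNCHRONIZATION

We now add inputs $B_ku_k$ to (1). Suppose that the Francis equations $A_k\Pi_k+B_k\Lambda_k=\Pi_kS$, $C_k\Pi_k=\Gamma$ hold. Let the internal models of Wu et al. be initialized identically, so that they share one trajectory $\dot\zeta=S\zeta$. Their controller is then

$$u_k=\Lambda_k\zeta+H_k\big(\hat x_k^{(k)}-\Pi_k\zeta\big).\tag{19}$$

Agent $k$ can compute the inputs of its neighbours from the messages it receives. Adding these inputs and its own to (2) leaves the estimation errors unchanged. We say that a controller has *regulation level* $\gamma$ if, for some $c_0$ and all initial states and disturbances,

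$$\sum_k\int_0^\infty\|x_k-\Pi_k\zeta\|^2dt\le\gamma^2\mathcal E+c_0\big(\|x(0)\|^2+\|\zeta(0)\|^2\big).$$

**Corollary 1.** In addition to Assumptions 1 and 2, let the matrices $A_k+B_kH_k$ lie in a fixed compact set of Hurwitz matrices. Then w.h.p.:

(i) Every well-posed causal controller using $z$ and $\zeta$ has regulation level $\gtrsim\ell$.

(ii) The controller (19) with the estimator (9)–(11), for fixed $\tau$, has regulation level $\lesssim\ell$. It synchronizes the outputs in the absence of disturbances.

*Proof.* (i) Take $\zeta=0$. Zero initial states and disturbances force $x\equiv0$, so the controller responds to $z\equiv0$ with $B_ku_k=0$. The trajectories in the proof of Theorem 1 are thus closed-loop trajectories on $[0,T]$. Since $y_k^2\lesssim\|x_k\|^2$, the same argument applies.

(ii) The error $\epsilon_k=x_k-\Pi_k\zeta$ satisfies

$$\dot\epsilon_k=(A_k+B_kH_k)\epsilon_k+\widetilde B_k\xi_k-B_kH_ke_k.$$

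These systems have uniformly bounded gains, so Remark 1 gives the level. Without disturbances, $y_k-\Gamma\zeta=C_k\epsilon_k\to0$. ∎

## 6. EXAMPLES

Consider the family

$$A_k=\begin{bmatrix}a_k&1\\0&-1\end{bmatrix},\qquad\widetilde B_k=\begin{bmatrix}0\\0.5\end{bmatrix},\qquad C_k=\begin{bmatrix}1&0\end{bmatrix}.$$

The values $a_k=0$ and $a_k=0.1$ give the second and third agents in the example of Wu et al. If the $a_k$ are independent and uniform on $[0,0.1]$, both assumptions hold with $\beta=1/2$, $h=1$ and $s_0=0$. On a bidirectional ring we have $\lambda_1=\pi^2$, and so, in probability,

$$\gamma_{\rm cen}\sim\gamma_{\rm coop}\sim\frac{\omega}{\sqrt2\,\pi}\,\frac{\log N}{\log\log N},\qquad\gamma_{\rm LMI}\asymp\Big(\frac{\log N}{\log\log N}\Big)^2.$$

These formulas are asymptotic and are not meant as numerical predictions for small networks. With less heterogeneity, the gap becomes polynomial in $N$.

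**Proposition 1.** On a bidirectional ring with $a_k=0.1$ for one agent and $a_k=0$ for all others,

$$\gamma_{\rm cen}\asymp\gamma_{\rm coop}\asymp N,\qquad\gamma_{\rm LMI}\asymp N^2\qquad(N\to\infty).$$

*Proof.* Both lower-bound proofs apply with $\ell$ replaced by $N$ and $\bar\xi_k=0$, on an arc of length $N/3$ that avoids the exceptional agent.

For the upper bounds, take the two neighbours of that agent as anchors. They have $d_{k^+k^-}=0.1$. Set $v_k=1$ there and $v_k=0$ elsewhere. Since $I(\mu)\ge\sum_{\{k,j\}}(\sqrt{\mu_k}-\sqrt{\mu_j})^2$, Cauchy–Schwarz along the ring gives $\mu_i\le N(I(\mu)+\sum_k\mu_kv_k)$ for every $i$. Summing over $i$ shows that we may take $m_0=N^{-2}$. The left side of (13) is now $O(\mathcal E)$, so (14) yields $\gamma_{\rm coop}\lesssim N$.

Finally, the hitting times satisfy $\vartheta_k\le N^2$. The construction in Theorem 3 therefore works with $Z\asymp N^4$. ∎

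## 7. CONCLUSION

For random single-output agents on a bidirectional torus, under Assumptions 1 and 2, no estimator has an $\mathcal H_\infty$ level independent of the network size. The unavoidable growth is $(\log N/\log\log N)^{1/D}$. Cooperative estimators of size-independent order attain it with the optimal constant, whereas the existing LMIs certify only the order of its square. Directed graphs, vector outputs, and eigenvalue distributions with atoms are not covered by our results.
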